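# Sharp conditions for structure recovery in Bayesian smoothing of photon-limited images

Claude

*Autonomous unpublished manuscript*

**Summary.** The Chinese restaurant process smoother of White and Ghosal is known to identify the ties in an image when the number of pixels and the smoothing parameters are fixed and the exposure tends to ∞. We give finite sample bounds for every resolution, exposure and image. When the true contrasts are sufficiently large, the posterior concentrates on the true pattern of ties if and only if an explicit index tends to 0. A criterion of the same form holds when bounded smoothing parameters are chosen by marginal maximum likelihood, provided that every scale contains some structure. For a test image with $N$ pixels and one straight edge, the number of photons per pixel must be of larger order than $N^2\log N$ with fixed parameters, and than $N\log N$ with estimated parameters. With a simple scale-dependent choice, a multiple of $\log N$ suffices. This choice attains the minimax contrast threshold, including its leading constant, on a class of images in which the number of photons per pixel tends to 0.

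*Keywords*: Chinese restaurant process; Empirical Bayes; Exact recovery; Model selection consistency; Multiscale models

## 1. Introduction

An X-ray image has many pixels, and most of them record few photons. Multiscale methods deal with such data by describing how the photons in each block are divided among its children (Kolaczyk, 1999; Nowak and Kolaczyk, 2000). White and Ghosal (2011) used the Chinese restaurant process (CRP) to create ties among the four children of a block. Their theorem 1 states that, as the photon count $n$ grows, the posterior is consistent, models with a false tie have exponentially small probability and models that miss $d$ true ties have probability $O_p(n^{-d/2})$.

That theorem keeps the number of pixels fixed, so it does not describe photon-limited images. It also keeps the smoothing parameters fixed, although the method estimates them. In this paper we remove both restrictions. We bound the expected posterior probability of the true model from both sides, and we identify the limit of this probability at the transition between success and failure when the counts are large. We also show how to tune the same prior so that structure is recovered at low counts.

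Several related results are available. Li and Ghosal (2014) carried the CRP prior and its structure identification property over to Gaussian noise. Kolaczyk and Nowak (2004) obtained near minimax risk bounds for multiscale penalized likelihood. Castillo and Mismer (2021) obtained adaptive supremum norm rates for a binary spike-and-slab Pólya tree, for Hölder densities that are bounded away from 0 and ∞. Their prior weights decay exponentially with the scale, at a rate that depends on these bounds. Our tuning in Section 3.3 is of the same type, but its rate is explicit and no such bounds are assumed.

Selection in growing dimension is better understood in Gaussian regression. Johnson and Rossell (2012) showed that local priors can lose selection consistency. Rossell (2022) gave upper bounds for expected posterior model probabilities. We follow his strategy of summing such bounds, and lemma 1(a) is a counterpart for counts of one of them. Rognon-Vael *et al.* (2026) gave nearly matching necessary and sufficient conditions for penalized selectors and also studied data-based penalties. Our use of the likelihood equation is in the spirit of Johnstone and Silverman (2004), and Scott and Berger (2010) pointed out that its solution can degenerate to 0.

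Sharp thresholds for exact recovery of Gaussian means are in Butucea *et al.* (2018) and Gao and Stoev (2020). Donoho and Kipnis (2022) treated detection, rather than recovery, for two tables of Poisson counts. The constant in our theorem 3 is the one that the Gaussian theory suggests after a square-root transformation. The contribution there is that the CRP posterior attains it for Poisson data.

The model is described in Section 2 and the theorems are proved in Section 3. Section 4 applies them to two test images, and Section 5 contains concluding remarks. Two lemmas are proved in Appendix A.

## 2. Model and methodology

### 2.1. Bayesian multiscale statistical model

The image has $N=4^L$ pixels, $L\ge1$. Their counts are independent Poisson variables with non-negative means, whose sum is $n>0$. Dividing the means by $n$ gives the true relative intensities $\bar\lambda^0$.

At scale $l=0,\ldots,L-1$ there are $4^l$ dyadic blocks, which we call *nodes*. In any expression involving a node $v$, the letter $l$ denotes its scale. The children of $v$ are labelled so that the adjacent pairs are $\{1,2\}$, $\{1,3\}$, $\{2,4\}$ and $\{3,4\}$. Their counts form the vector $X_v$ and their means are $\lambda_{v1},\ldots,\lambda_{v4}$, with sum $\Lambda_v$. For a set $A$ of children, $X_{vA}$ and $\lambda_{vA}$ denote sums over $A$.

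Given its total $m$, the vector $X_v$ is multinomial with split probabilities $\rho_v^0=(\lambda_{vi}/\Lambda_v)$, taken as uniform if $\Lambda_v=0$. We write $f_r(x)$ for the multinomial probability of $x$ with $m$ trials and cell probabilities $r$. Relative intensities $\bar\lambda$ are products of split probabilities $\rho_v$.

### 2.2. Prior distributions

A *configuration* $C$ is a partition of the four children into groups that are connected through adjacency. There are 12 configurations. The one with a single group is called *flat*. Given $C$, the total probabilities of the groups are Dirichlet distributed with the group sizes as parameters, and each total is shared equally within its group. Different nodes are independent.

The modified CRP of White and Ghosal (2011) gives $C$ the probability $w(C)M^{|C|-1}/\{(M+1)(M+2)(M+3)\}$. Here $w=6,2,\frac32,\frac32,1$ for group sizes $4$, $3+1$, $2+2$, $2+1+1$ and $1+1+1+1$ respectively. They either use a common $M$ in each scale or give the nodes independent gamma-distributed values.

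To cover both versions, let $M=\theta_lG$ at a node in scale $l$. Either $G\equiv1$, or $G$ is a standard gamma variable with a fixed shape, drawn independently for each node. The prior probability of $C$ is then

$$
\pi_\theta(C)=w(C)\,\theta^{|C|-1}z_{|C|-1}(\theta),\qquad z_j(\theta)=E\left\{\frac{G^j}{(1+\theta G)(2+\theta G)(3+\theta G)}\right\},\tag{1}
$$

evaluated at $\theta=\theta_l$. We assume throughout that $\theta_l\le\bar\theta$ for an arbitrary fixed $\bar\theta\ge3$. The letter $c$ denotes a positive constant that depends only on $\bar\theta$ and the law of $G$, and it may change from line to line. We use $\asymp$ for equality up to such constants.

Each $z_j$ is positive and has a continuous negative derivative on $[0,\bar\theta]$. Hence, for some constant $b\ge1$,

$$
\pi_\theta(C)/\pi_\theta(C')\asymp\theta^{|C|-|C'|},\qquad b^{-1}\le -z_j'(\theta)/z_j(\theta)\le b .\tag{2}
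$$

### 2.3. Posterior distributions

The nodes remain independent under the posterior $\Pi(\cdot|X)$, and $\Pi(C_v=C|X)\propto\pi_{\theta_l}(C)g_C(X_v)$. Let $x$ have total $m$, and let $T=\binom{m+3}{3}$ be the number of count vectors with this total. The Dirichlet integral gives

$$
g_C(x)=\frac1T\prod_{A\in C}\binom{x_A+|A|-1}{|A|-1}U_A(x),\qquad U_A(x)=\frac{x_A!}{\prod_{i\in A}x_i!}\,|A|^{-x_A}.\tag{3}
$$

Let $\hat f_C(x)$ be the maximum of $f_r(x)$ over probability vectors $r$ that are constant on the groups of $C$. Each such $f_r$ is at most $\prod_AU_A$, and $g_C$ is an average of such $f_r$. Thus

$$
\hat f_C(x)/T\le g_C(x)\le\hat f_C(x).\tag{4}
$$

We need two further elementary facts. Put $h^2(r,r')=1-\sum_i(r_ir_i')^{1/2}$. Then

$$
\{f_r(x)f_{r'}(x)\}^{1/2}=\{1-h^2(r,r')\}^m f_s(x),\qquad s_i\propto(r_ir_i')^{1/2}.\tag{5}
$$

Also, if $m$ is Poisson with mean $\Lambda$ and $0\le\omega\le1$, tilting to the mean $\omega\Lambda$ shows that

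$$
E(T^2\omega^m)\le c(1+\Lambda)^6e^{-\Lambda(1-\omega)}.\tag{6}
$$

### 2.4. Selection of smoothing parameters

Fix a scale $l$ and put $K=4^l$. The estimate $\hat\theta_l$ is any measurable maximizer over $[0,\bar\theta]$ of

$$
\ell(\theta)=\sum_{v\text{ in scale }l}\log\Big\{\sum_C\pi_\theta(C)g_C(X_v)\Big\}.
$$

Let $J(\theta)$ be the posterior mean of $\sum_v(|C_v|-1)$ over this scale. Differentiating and using expressions (1) and (2), we obtain

$$
J(\theta)-bK\theta\le\theta\,\ell'(\theta)\le J(\theta)-K\theta/b .\tag{7}
$$

For $G\equiv1$ we have exactly $\theta\ell'(\theta)=J(\theta)-K\psi(\theta)$, where $\psi(\theta)=\sum_{j=1}^3\theta/(\theta+j)$.

White and Ghosal (2011) also required the parameters to decrease with the scale. We therefore consider a *monotone version* as well, in which $\hat\theta_l$ maximizes $\ell$ over $[0,\hat\theta_{l-1}]$ for $l\ge1$.

## 3. Asymptotic behaviour

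The true configuration $C_v^0$ is obtained by joining adjacent children that have equal means. A group of $C_v^0$ with at least two members is a *tied group*, and $v$ is called flat if $C^0_v$ is flat. A *model* specifies a configuration at every node, and $\mathcal M_0=(C_v^0)$ is the true model.

A configuration is *compatible* at $v$ if it refines or equals $C_v^0$. Otherwise it contains a false tie and is *incompatible*. A model is incompatible if one of its configurations is.

Contrasts are measured on the square-root scale, by $e_{ij}=(\lambda_{vi}^{1/2}-\lambda_{vj}^{1/2})^2$. For a node that is not flat, let $\Delta_v'$ be the minimum of $e_{ij}$ over adjacent children in different true groups. Let $\Delta_v''$ be the minimum over all children in different true groups. The *contrast* of $v$ is

$$
\Delta_v=\max(\Delta_v'',\tfrac89\Delta_v').
$$

It is positive and at most $\Delta'_v$, with equality unless $|C_v^0|=4$.

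The squared distance from $(\lambda_{vi}^{1/2})$ to the vectors that are constant on the groups of $C$ is

$$
H_v(C)=\sum_{A\in C}|A|^{-1}\sum_{\{i,j\}\subset A}e_{ij}.
$$

We write $H_v$ for its value at the flat configuration.

For $x\ge0$ and $t>0$ define

$$
\xi(x,t)=\log\{(x+3)(1+t^{-2})\},\qquad\delta(x,t)=\min\Big[1,\Big\{\frac{\xi(x,t)}{x+1}\Big\}^{1/2}\Big].\tag{8}
$$

Note that $\xi>1$, that $\delta$ is non-increasing in both arguments and that $t\,\delta(x,t)$ increases with $t$. For $\theta=(\theta_l)$, the two quantities that govern recovery are

$$
\tau(\theta)=\sum_v\sum_{A\text{ tied}}\theta_l\,\delta(\lambda_{vA},\theta_l),\qquad
\zeta(\theta)=\sum_{v\text{ not flat}}(1+\Lambda_v)^6\big(e^{-\Delta_v/4}+\theta_l^{-3}e^{-\Delta_v}\big).\tag{9}
$$

Terms of $\tau$ with $\theta_l=0$ are taken to be 0. Let $\delta_{\max}(\theta)$ be the largest $\delta(\lambda_{vA},\theta_l)$ over tied groups.

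Finally, let $\tilde\tau(\theta)$ be the sum that defines $\tau(\theta)$, with the term for $A$ multiplied by the following weight.

| Tied group $A$ | Weight |
|---|---|
| Four children | $(6+9\sqrt3)/8$ |
| Three children | $4\sqrt2/3$ |
| A pair, with the other pair also tied | $1$ |
| A pair, with the other pair not tied | $2/3$ |

Expectations are under the true image. Limits refer to arbitrary sequences along which $L$, the image and $\theta$ may all vary.

### 3.1. Given smoothing parameters

**Theorem 1.** For every image and all non-random $\theta_l\in(0,\bar\theta]$, the following assertions hold.

(a) The posterior Hellinger risk satisfies

$$
n\,E\int h^2(\bar\lambda,\bar\lambda^0)\,\mathrm d\Pi(\bar\lambda|X)\le c\sum_v\xi(\Lambda_v,\theta_l)\min(1,\theta_l+H_v).
$$

(b) The expected posterior probability of the set of all incompatible models is at most $c\,\zeta(\theta)$.

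(c) We have

$$
c^{-1}\min\{1,\tau(\theta)\}\le E\{1-\Pi(\mathcal M_0|X)\}\le c\{\tau(\theta)+\zeta(\theta)\}.
$$

Moreover, $\Pi(\mathcal M_0|X)\to0$ in probability if $\tau(\theta)\to\infty$.

(d) Suppose that $G\equiv1$, $\zeta(\theta)\to0$, $\delta_{\max}(\theta)\to0$ and $\tilde\tau(\theta)\to\tau_0<\infty$. Then $\Pi(\mathcal M_0|X)\to e^{-\tau_0}$ in probability.

Assertions (b)–(d) remain true if the models and the sums are restricted to any non-random set of nodes.

Thus $\tau\to0$ is always necessary for $\Pi(\mathcal M_0|X)\to1$ in probability, and it is sufficient when $\zeta\to0$. The bound in (a) has the form of the ideal risk of Donoho and Johnstone (1994), multiplied by a logarithm.

Suppose that $L$, $\theta$ and $\bar\lambda^0$ are fixed, as in White and Ghosal (2011). Then the posterior risk is $O\{\log(n)/n\}$ and $\zeta$ is exponentially small. If there are tied groups and all have positive intensity, $E\{1-\Pi(\mathcal M_0|X)\}$ has the exact order $\{\log(n)/n\}^{1/2}$. If one of them has zero intensity, $\tau$ stays away from 0. Their third assertion therefore needs a positivity condition.

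The proof uses two lemmas on the Bayes factor $B_{vC}=g_C(X_v)/g_{C_v^0}(X_v)$. Let $\mathcal G_v$ be the σ-field generated by the totals $X_{vA}$, $A\in C_v^0$.

**Lemma 1.** Let $C$ be compatible at $v$, with $d=|C|-|C_v^0|\ge1$, and let $0<t\le\bar\theta$. Put $Y=\min(1,t^dB_{vC})$, $a=E(Y|\mathcal G_v)$ and $\delta_A=\delta(\lambda_{vA},t)$.

(a) $E(Y)\le ct^d\sum_A\delta_A^{\min(d,2)}$, where the sum is over the true groups that $C$ splits.

(b) If $d=1$ and $A$ is the group that is split, then $E(a^2)\le c(t\delta_A)^2$ and $E(1/a)\le c/(t\delta_A)$.

(c) In the setting of (b), $E|a-\kappa t\delta_A|+E(Y^2)=o(t\delta_A)$ uniformly as $\delta_A\to0$. Here $\kappa=1$, $8\sqrt2/9$, $3/2$ or $27\sqrt3/32$ according as the two parts of $A$ have sizes $(1,1)$, $(1,2)$, $(2,2)$ or $(1,3)$.

**Lemma 2.** Let $C$ be incompatible at $v$, let $k=\max(|C_v^0|-|C|,0)$ and let $t>0$. Then

$$
E\{\min(1,t^{-k}B_{vC})\}\le c(1+\Lambda_v)^6\big(e^{-\Delta_v/4}+t^{-3}e^{-\Delta_v}\big).
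$$

*Proof of theorem 1.* Let $O_{vC}=B_{vC}\,\pi_{\theta_l}(C)/\pi_{\theta_l}(C_v^0)$ denote the posterior odds. Then

$$
\Pi(\mathcal M_0|X)=\prod_v\Big(1+\sum_{C\ne C_v^0}O_{vC}\Big)^{-1},\qquad\Pi(C_v=C|X)\le\min(1,O_{vC}).\tag{10}
$$

Assertion (b) and the upper bound in (c) follow by summing the inequality in (10) and using expression (2) and lemmas 1(a) and 2.

For the rest of (c) we may assume that $\tau>0$. Call a compatible configuration *simple* if it has $d=1$. A node has at most six simple configurations, and each tied group is split by at least one of them. Define

$$
W_v=\sum_{C\text{ simple}}\min(1,\theta_lB_{vC}),\qquad W=W(\theta)=\sum_vW_v,\qquad\bar W=\sum_vE(W_v|\mathcal G_v).
$$

Expressions (2) and (10) give $\Pi(\mathcal M_0|X)\le(1+W/c)^{-1}$.

Let $u\ne v$ be a node whose scale is not finer than that of $v$. Then $X_u$ is a function of the total count in $v$ and the counts outside $v$. The latter are independent of $X_v$, so the differences $W_v-E(W_v|\mathcal G_v)$ are orthogonal. Since $W_v\le6$, lemma 1 yields

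$$
E(W-\bar W)^2\le c\tau,\qquad E(\bar W^2)\le c\tau^2,\qquad E(1/\bar W)\le c/\tau.\tag{11}
$$

The second bound uses Minkowski's inequality. The third uses $(\sum_j\tau_j)^2/\sum_ja_j\le\sum_j\tau_j^2/a_j$, where $j$ runs over all simple configurations and $a_j$ and $\tau_j$ are the corresponding values of $a$ and $t\delta_A$.

It follows that $E(W)\ge\tau/c$ and $E(W^2)\le c(\tau+\tau^2)$. By the Cauchy–Schwarz inequality,

$$
E\Big(\frac{W}{1+W}\Big)\ge\frac{\{E(W)\}^2}{E(W+W^2)}\ge c^{-1}\min(1,\tau).\tag{12}
$$

This gives the lower bound in (c). If $\tau\to\infty$, then by (11) $\bar W/\tau$ is bounded away from 0 in probability and $W-\bar W=o_p(\tau)$. Hence $W\to\infty$ in probability, which completes the proof of (c).

Now consider (d). Summed over all $C\neq C_v^0$ that are not simple, the expectations of $\min(1,O_{vC})$ are at most $c(\zeta+\tau\delta_{\max})\to0$. The sum of these odds therefore tends to 0 in probability.

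For simple $C$ we have $O_{vC}=tB_{vC}$ with $t=\theta_lw(C)/w(C_v^0)\in[\theta_l/4,\theta_l]$. Since $\delta_{\max}\to0$, the ratio $\delta(\lambda_{vA},t)/\delta(\lambda_{vA},\theta_l)$ tends to 1 uniformly. Summing $\kappa\,w(C)/w(C_v^0)$ over the simple configurations that split $A$ gives the weights in $\tilde\tau$. For groups of four and three children these sums are

$$
4\cdot\frac13\cdot\frac{27\sqrt3}{32}+2\cdot\frac14\cdot\frac32\qquad\text{and}\qquad2\cdot\frac34\cdot\frac{8\sqrt2}{9}.
$$

Put $Y_{vC}=\min(1,O_{vC})$ for simple $C$. Lemma 1(c) shows that $\sum E(Y_{vC}|\mathcal G_v)\to\tau_0$ in mean and that $\sum E(Y_{vC}^2)\to0$. By the same orthogonality as before, $\sum Y_{vC}\to\tau_0$ in probability, and also $\max Y_{vC}\to0$ in probability. The product in (10) thus converges to $e^{-\tau_0}$. All the arguments so far apply unchanged to a subset of the nodes.

It remains to prove (a). We first show that

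$$
n\,h^2(\bar\lambda,\bar\lambda^0)\le10\sum_v\Lambda_vh^2(\rho_v,\rho_v^0).\tag{13}
$$

Inequalities of this type are due to Jayram (2009); we include a short proof. Let $P$ and $Q$ be the masses of a block under $\bar\lambda^0$ and $\bar\lambda$. In any partition into blocks, replacing $v$ by its children lowers $\sum(PQ)^{1/2}$ by $(P_vQ_v)^{1/2}h^2(\rho_v,\rho_v^0)$.

Start from the whole image and keep subdividing the blocks with $Q\le4P$, stopping at pixels. The resulting partition satisfies

$$
\sigma:=1-\sum(PQ)^{1/2}\le2\sum_vP_vh^2(\rho_v,\rho_v^0).
$$

Each of its blocks that is not a pixel has $Q>4P$, and hence $(PQ)^{1/2}\le2(Q^{1/2}-P^{1/2})^2$. Subdividing these blocks completely lowers the sum by at most $2\sum(Q^{1/2}-P^{1/2})^2=4\sigma$. This proves (13).

Fix $v$ with $\Lambda_v>0$, and write $D=\Lambda_vh^2(\rho_v,\rho_v^0)$ and $\xi=\xi(\Lambda_v,\theta_l)$. A posterior probability is at most its square root. By (4), for $0<y<\Lambda_v$,

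$$
\Pi(D>y|X_v=x)\le\left\{\frac{T\sup_rf_r(x)}{\pi_{\theta_l}(C_v^0)f_{\rho_v^0}(x)}\right\}^{1/2},
$$

where the supremum is over $r$ with $\Lambda_vh^2(r,\rho_v^0)>y$. Multiply by $f_{\rho_v^0}(x)$, sum over the $T$ values of $x$ and use (5) and (6). This gives $E\{\Pi(D>y|X)\}\le ce^{6\xi-y}$. As $D\le\Lambda_v$, we conclude that

$$
E\int(D-7\xi)_+\,\mathrm d\Pi\le ce^{-\xi}\le c\min(1,\theta_l).
$$

Under the flat configuration, $D=\Lambda_v\{1-(1-H_v/\Lambda_v)^{1/2}\}\le H_v$. Therefore

$$
E\int D\,\mathrm d\Pi\le\min(H_v,7\xi)+7\xi\phi+c\min(1,\theta_l),\qquad\phi=E\{\Pi(C_v\text{ is not flat}|X)\}.
$$

Let $p$ be the law of $X_v$. Let $p'$ be the Poisson law with four equal means, whose square root is the average of the $\lambda_{vi}^{1/2}$. Then $\|p^{1/2}-p'^{1/2}\|_2^2=2(1-e^{-H_v/2})\le H_v$.

Under $p'$, every Bayes factor against the flat configuration has mean 1, so the analogue of $\phi$ is at most $c\theta_l$. Minkowski's inequality now gives $\phi^{1/2}\le(c\theta_l)^{1/2}+H_v^{1/2}$. Together with $\phi\le1$ and (13), this proves (a). ∎

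### 3.2. Estimated smoothing parameters

Let $S_l=\sum_v(|C_v^0|-1)$, summed over scale $l$, and put

$$
\theta_l^*=4^{-l}S_l,\qquad\theta_l^\circ=4^{-l}.
$$

Define $M_l^*$ by $\psi(M_l^*)=\min\{\theta_l^*,\psi(\bar\theta)\}$. We write $\hat\Pi$ for the posterior with the estimated parameters $\hat\theta_l$.

**Theorem 2.** For every image, the following assertions hold.

(a) $E\{1-\hat\Pi(\mathcal M_0|X)\}\ge c^{-1}\min\{1,\tau(\theta^*)\}$. Moreover, $\hat\Pi(\mathcal M_0|X)\to0$ in probability if $\tau(\theta^*)\to\infty$.

(b) $E\{1-\hat\Pi(\mathcal M_0|X)\}\le c\{\tau(\theta^*)+\tau(\theta^\circ)+\zeta(\theta^\circ)\}$.

(c) Suppose that $G\equiv1$, that $\tau(\theta^\circ)$, $\zeta(\theta^\circ)$ and $\delta_{\max}(\theta^\circ)$ tend to 0 and that $\tilde\tau(M^*)\to\tau_0<\infty$. Then $\hat\Pi(\mathcal M_0|X)\to e^{-\tau_0}$ in probability.

Assertions (a) and (b) also hold for the monotone version if $\theta_l^*$ is non-increasing in $l$.

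If $S_l\ge1$ for every $l$, then $\tau(\theta^\circ)\le\tau(\theta^*)$. If also $\zeta(\theta^\circ)\to0$, it follows that *$\hat\Pi(\mathcal M_0|X)\to1$ in probability if and only if $\tau(\theta^*)\to0$*.

*Proof.* Let $0<\eta\le1$, and suppose that $\hat\theta_l<\eta\theta_l^*$ for some $l$. Then $S_l\ge1$ and $\hat\theta_l<\bar\theta$. If $\hat\theta_l=0$, the true model has posterior probability 0. Otherwise $\ell'(\hat\theta_l)=0$, and (7) gives

$$
S_l\,\hat\Pi(\mathcal M_0|X)\le J(\hat\theta_l)\le b\,4^l\hat\theta_l\le b\eta S_l .
$$

If there is no such $l$, then $W(\hat\theta)\ge W(\eta\theta^*)$. In all cases, therefore,

$$
\hat\Pi(\mathcal M_0|X)\le\max\big[b\eta,\ \{1+W(\eta\theta^*)/c\}^{-1}\big].
$$

Also $\tau(\eta\theta^*)\ge\eta\,\tau(\theta^*)$. Taking $\eta=1/(2b)$ and using (12) proves the first claim in (a). For the second, $W(\eta\theta^*)\to\infty$ in probability for each fixed $\eta$, and $\eta$ can be arbitrarily small.

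To prove (b), fix a scale and put $K=4^l$ and $S=S_l$. With $v$ running over this scale and $k$ as in lemma 2, define

$$
Q_l=K^{-1}\sum_v\sum_{C\ne C_v^0\text{ compatible}}B_{vC},\qquad R_l=\sum_v\sum_{C\text{ incompatible}}K^kB_{vC}.
$$

Let $\mathcal E$ be the event that $Q_l\le\eta$ and $R_l\le\eta$ at all scales. Apply Markov's inequality to $\min(1,Q_l)$ and $\min(1,R_l)$. Lemma 1(a) with $t=K^{-1/d}\ge K^{-1}$ and lemma 2 with $t=K^{-1}$ give

$$
P(\mathcal E^{\mathrm c})\le c\{\tau(\theta^\circ)+\zeta(\theta^\circ)\}/\eta.\tag{14}
$$

Put $t_0=1/(16bK)$. A configuration with more groups than the true one has odds at most $c\theta B_{vC}$. For $\theta\ge t_0$, one with fewer groups has odds at most $cK^kB_{vC}$. Hence, on $\mathcal E$,

$$
J(\theta)\le S+c\eta K\theta\quad(0<\theta\le\bar\theta),\qquad J(\theta)\ge(1-c\eta)S\quad(t_0\le\theta\le\bar\theta).\tag{15}
$$

Choose $\eta$ so that $c\eta\le1/(4b)$ in (15), and work on $\mathcal E$. By (7), $\ell'(\theta)<0$ for $\theta>2bS/K$. Thus $\hat\theta_l\le2b\theta_l^*$. In particular, if $S=0$, then $\hat\theta_l=0$ and the posterior is exactly correct in this scale.

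Suppose that $S\ge1$. On $[t_0,4t_0]$ we have $\theta\ell'(\theta)\ge\frac34-\frac14$, so $\ell(4t_0)\ge\ell(t_0)+\log2$. Since $\ell'\ge-bK$, we also have $\ell(\theta)\le\ell(t_0)+\frac1{16}$ on $[0,t_0]$. Consequently

$$
\theta_l^\circ/(16b)\le\hat\theta_l\le2b\,\theta_l^*\qquad\text{whenever }S_l\ge1.\tag{16}
$$

At these scales the posterior odds on $\mathcal E$ are at most $c(\theta_l^*)^dB_{vC}$ for compatible $C$ and $cK^kB_{vC}$ for incompatible $C$. These bounds do not involve $\hat\theta$. Expressions (10) and (14) and the two lemmas now give (b).

For (c), let $\eta\to0$ so slowly that $P(\mathcal E)\to1$. By (15) and (16), on $\mathcal E$ we have $J(\hat\theta_l)/S_l\to1$ uniformly over the scales with $S_l\ge1$. The likelihood equation, with its boundary case, reads

$$
\psi(\hat\theta_l)=\min\{4^{-l}J(\hat\theta_l),\psi(\bar\theta)\}.
$$

Since $\theta\psi'(\theta)/\psi(\theta)\ge1/(1+\bar\theta)$, it follows that $\hat\theta_l/M_l^*\to1$ uniformly over these scales.

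Each $O_{vC}$ is proportional to a power of $\theta_l$ with exponent between $-3$ and 3. By (10), replacing $\hat\theta$ by $M^*$ therefore changes the logarithm of the posterior probability of $\mathcal M_0$ only by a factor $1+o(1)$. Finally, $M_l^*\ge\frac6{11}\theta_l^\circ$ when $S_l\ge1$, so theorem 1(d) applies to $M^*$ on these scales. This proves (c).

Consider now the monotone version. In the proof of (a), take the first $l$ with $\hat\theta_l<\eta\theta_l^*$. If $l\ge1$, then $\hat\theta_l<\eta\theta_{l-1}^*\le\hat\theta_{l-1}$, so the constraint is inactive. In the proof of (b), for $l\ge1$, $S_l\ge1$ implies that $S_{l-1}\ge1$. By induction $\hat\theta_{l-1}\ge4t_0$, so the point $4t_0$ is feasible and (16) still holds. ∎

### 3.3. Recovery at low counts

Marginal likelihood matches $\theta_l$ to the amount of structure in scale $l$. Exact recovery calls for a smaller value. Call a node *resolved* if it is flat or if

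$$
\Delta_v\ge4\log(4^lL^2)+24\log(1+\Lambda_v).\tag{17}
$$

Let $\mathcal F(\gamma,l)$ be the class of images with the following two properties. All nodes outside scale $l$ are flat. Every node in scale $l$ has $\Lambda_v\le7l^2$, and either is flat or has $\Delta_v\ge\gamma\log(4^l)$.

**Theorem 3.** Let $\theta_l=4^{-l}L^{-2}$.

(a) For every image, the expected posterior probability that some resolved node has a wrong configuration is at most $c/L$.

(b) Let $L\to\infty$, and let $l=l(L)\le L-1$ satisfy $l/\log L\to\infty$. If $\gamma>4$, then $E\{\Pi(\mathcal M_0|X)\}\to1$ uniformly over $\mathcal F(\gamma,l)$. If $0<\gamma<4$, then every estimator $\hat{\mathcal M}$, randomized or not, satisfies

$$
\inf_{\mathcal F(\gamma,l)}P(\hat{\mathcal M}=\mathcal M_0)\to0 .
$$

A posterior draw is a randomized estimator, so no prior can improve the constant 4. For $l=\lfloor L/2\rfloor$, the mean number of photons per pixel in $\mathcal F(\gamma,l)$ is at most $7l^24^{l-L}$, which tends to 0.

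*Proof.* A resolved node contributes at most $2\theta_l$ to $\tau$ and, by (17), at most $2\theta_l$ to $\zeta$. Since $\sum_l4^l\theta_l=1/L$, assertion (a) follows from theorem 1(c), restricted to the resolved nodes. If $\gamma>4$, all nodes of all images in $\mathcal F(\gamma,l)$ are resolved for large $L$. This gives the first claim in (b).

Let $\gamma<4$, $K=4^l$, $\alpha=l^2$ and $u_0=(\gamma\alpha\log K)^{1/2}$. Give the children of each node in scale $l$ the means

$$
(\alpha+u,\ \alpha-u,\ 2\alpha,\ 3\alpha),
$$

spread uniformly over their pixels. Here $u$ equals 0 or $u_0$ with probability $\frac12$, independently for each node. All totals equal $7l^2$, so the nodes in the other scales are flat.

When $u=u_0$ we have $e_{12}\ge u_0^2/\alpha=\gamma\log K$. All other contrasts between different groups are of order $l^2$. These images thus belong to $\mathcal F(\gamma,l)$ for large $L$, and recovering $\mathcal M_0$ means recovering every $u$.

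Let $p_0$ and $p_1$ be the two possible laws of $(X_{v1},X_{v2})$. By sufficiency and independence, the largest average probability of success is $(1-\varepsilon)^K$, where $\varepsilon=\frac12\sum\min(p_0,p_1)$.

Consider the single point $(\lfloor\alpha+u_0/2\rfloor,\lfloor\alpha-u_0/2\rfloor)$. By Stirling's formula, at this point both $\log p_0$ and $\log p_1$ equal

$$
-\frac{u_0^2}{4\alpha}+O\Big(\log\alpha+\frac{u_0^3}{\alpha^2}\Big)=-\frac\gamma4\log K+o(l).
$$

Hence $K\varepsilon\to\infty$ and $(1-\varepsilon)^K\to0$. ∎

## 4. Test images

The first image has a single edge. On the unit square, let the brightness be 2 to the left of the vertical line at $\frac13$ and 1 to its right. The mean count of a pixel is $\mu$ times its average brightness, and $N\to\infty$.

In scale $l$ the edge crosses $2^l$ nodes. Their children have means proportional to $(\frac53,\frac53,1,1)$ or $(2,2,\frac43,\frac43)$, and all other nodes are flat. Thus $S_l=2^l$, and all non-zero contrasts and all means of tied groups are of order $\mu4^{L-l}$.

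For a suitable constant $c_0$, all nodes are resolved when $\mu\ge c_0\log N$, and then $\zeta\to0$ for each choice below. The sum $\tau$ is dominated by the finest scale. It has order $N\delta(\mu,1)$ for a fixed common parameter, and order $N^{1/2}\delta(\mu,N^{-1/2})$ at $\theta^*$. Theorems 1–3 give the following conditions.

| Smoothing parameters | $\Pi(\mathcal M_0\mid X)\to1$ in probability |
|---|---|
| Fixed and common to all scales | if and only if $\mu/(N^2\log N)\to\infty$ |
| Marginal maximum likelihood, monotone or not | if and only if $\mu/(N\log N)\to\infty$ |
| $\theta_l=4^{-l}L^{-2}$ | if $\mu\ge c_0\log N$ |

Estimation of this image needs far fewer photons. For $n\ge1$,

$$
\sum_v\min(1,H_v)\le c\sum_l2^l\min(1,n4^{-l})\le cn^{1/2}.
$$

With the third choice, theorem 1(a) therefore bounds the posterior risk by $cn^{-1/2}\log(n+N)$. This tends to 0 as soon as $n/\log^2N\to\infty$.

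The second image is constant, with mean $\mu$ per pixel. Take $G\equiv1$ and a fixed $\theta_l=M$, and suppose that $N\to\infty$ with $\mu/(N^2\log N)\to\gamma\in(0,\infty)$. Scale $L-j$ contributes asymptotically $8^{-j}M(2/\gamma)^{1/2}(6+9\sqrt3)/8$ to $\tilde\tau$. The contributions are dominated by a multiple of $4^{-j}$, so theorem 1(d) gives

$$
\Pi(\mathcal M_0|X)\to\exp\left\{-\frac{6+9\sqrt3}{56}\,M\Big(\frac2\gamma\Big)^{1/2}\right\}\quad\text{in probability}.
$$

## 5. Conclusions

When the resolution grows and the true contrasts are sufficiently large, selection consistency of the CRP smoother is decided by the index $\tau$. Fixed smoothing parameters can require very long exposures. Estimating the parameters by marginal likelihood helps, but the requirement remains polynomial in the number of pixels even for a straight edge. The choice $\theta_l=4^{-l}L^{-2}$ keeps the closed form posterior and needs no optimization. It recovers all resolved nodes of every image simultaneously, with expected error at most $c/L$.

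Some questions remain open. The two bounds in theorem 2 need not match if a whole scale is flat. The optimality in theorem 3 is a worst-case statement, and sparser images may allow a smaller constant. Finally, like the original theorem, our results concern one quad tree and do not cover averaging over translations.

## Appendix A: Bounds on Bayes factors

The index $v$ is omitted throughout.

### A.1. Proof of lemma 1

We first condition on $\mathcal G$. Suppose that $C$ splits the true group $A$ into $d_A+1\ge2$ parts, so that $\sum_Ad_A=d$. Let $m_A$ be the count of $A$ and $y_A$ the vector of counts of its parts.

The $y_A$ are conditionally independent. The law $p_A$ of $y_A$ is multinomial, with cell probabilities proportional to the sizes of the parts. Define the Dirichlet–multinomial law

$$
q_A(y_A)=\binom{m_A+|A|-1}{|A|-1}^{-1}\prod_{A'\text{ part of }A}\binom{y_{A'}+|A'|-1}{|A'|-1}\le6(m_A+1)^{-d_A}.
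$$

Equation (3) shows that $B_C=\prod_Aq_A(y_A)/p_A(y_A)$. Hence

$$
a=\sum_y\min\Big\{\prod_Ap_A(y_A),\ t^d\prod_Aq_A(y_A)\Big\}.\tag{18}
$$

Write $\xi_A=\xi(m_A,t)$ and $\hat\delta_A=\delta(m_A,t)$, and note that $\hat\delta_A^2\ge1/(m_A+1)$.

*Upper bound.* Let $I_A$ be the set on which all co-ordinates of $y_A$ lie within $(m_A\xi_A)^{1/2}$ of their means. It has at most $\{2(m_A\xi_A)^{1/2}+1\}^{d_A}$ points. This count and Hoeffding's inequality give

$$
q_A(I_A)\le c\hat\delta_A^{d_A},\qquad p_A(I_A^{\mathrm c})\le8e^{-2\xi_A}\le8t^d\hat\delta_A^4 .\tag{19}
$$

In (18), use the second argument of the minimum on $\prod_AI_A$ and the first elsewhere. This yields

$$
a\le ct^d\sum_A\hat\delta_A^{\,d}.\tag{20}
$$

*Lower bound for $d=1$.* Drop the index $A$. Now $y$ is the count of the smaller part, or of either part if the sizes are equal. Its law $p$ is binomial with $m$ trials and probability $\beta\in\{\frac14,\frac13,\frac12\}$.

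For $m\ge1$, Stirling's formula and the $\chi^2$-bound on the Kullback–Leibler divergence give

$$
p(y)\ge c^{-1}m^{-1/2}\exp\{-6(y-m\beta)^2/m\}.
$$

Let $m\ge12$ and $r=\min\{m/8,(m\xi/12)^{1/2}\}\ge1$. At least $r$ integers satisfy $|y-m\beta|\le r$. For each of them,

$$
p(y)\ge c^{-1}m^{-1/2}e^{-\xi/2}\ge c^{-1}t/m,\qquad q(y)\ge c^{-1}/m .
$$

Thus $a\ge c^{-1}tr/m\ge c^{-1}t\hat\delta$. For $m<12$, all values of $p$ and $q$ are bounded below, and the same conclusion holds. Together with (20), this shows that

$$
a\asymp t\hat\delta\qquad(d=1).\tag{21}
$$

*Asymptotics for $d=1$.* Let $\hat\delta\to0$. Then $m\to\infty$, $\xi\to\infty$, $\xi=o(m)$ and $\xi=\log(m/t^2)+O(1)$. Put $u=(y-m\beta)/\{m\beta(1-\beta)\}^{1/2}$. Let $\varphi$ be the beta density whose parameters are the sizes of the two parts.

Uniformly on $I$, which contains the set $\{u^2\le4\xi\}$, the formula for $q$ and Stirling's formula give

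$$
q(y)=\frac{\varphi(\beta)+o(1)}{m},\qquad\log\frac{tq(y)}{p(y)}=\frac{u^2-\xi}{2}+o(\xi).
$$

Counting integers, we find for fixed $0<s\le4$ that

$$
q(u^2\le s\xi)=\{\kappa s^{1/2}+o(1)\}\hat\delta,\qquad\kappa=2\varphi(\beta)\{\beta(1-\beta)\}^{1/2}.
$$

These are the values of $\kappa$ in the lemma.

Fix $0<\eta<1$ and divide the sum (18) into three parts.

(i) Where $u^2\le(1-\eta)\xi$, eventually $Y=tq/p\le e^{-\eta\xi/3}$. This part equals $\{\kappa(1-\eta)^{1/2}+o(1)\}t\hat\delta$.

(ii) The points with $|u^2-\xi|<\eta\xi$ contribute at most $\{c\eta+o(1)\}t\hat\delta$.

(iii) At the remaining points of $I$, eventually $p\le e^{-\eta\xi/3}tq$. By (19), these points and the points outside $I$ contribute $o(t\hat\delta)$.

In $E(Y^2|\mathcal G)$, part (i) acquires a factor of at most $e^{-\eta\xi/3}$ and the other parts do not increase. Since $\eta$ is arbitrary,

$$
a=\{\kappa+o(1)\}t\hat\delta,\qquad E(Y^2|\mathcal G)=o(t\hat\delta).\tag{22}
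$$

*Averaging over the counts.* Let $V=(m_A+1)/(\lambda_A+1)$. Since $\xi$ is increasing and $\delta$ is non-increasing in the first argument, $\hat\delta_A/\delta_A$ lies between 1 and $V^{-1/2}$. For a Poisson count, $E(V)=1$ and $E(V^{-1})\le2$. Hence

$$
E(\hat\delta_A^2)\le3\delta_A^2,\qquad E(1/\hat\delta_A)\le2/\delta_A .
$$

Assertions (a) and (b) now follow from (20) and (21).

If $\delta_A\to0$, then $\lambda_A\to\infty$, so $\hat\delta_A/\delta_A\to1$ in probability. By (22), $a/(t\delta_A)\to\kappa$ and $E(Y^2|\mathcal G)/(t\delta_A)\to0$ in probability. Both ratios are bounded in $L_2$ by (b), so they converge in mean. This holds along every sequence with $\delta_A\to0$, which proves (c). ∎

### A.2. Proof of lemma 2

Write $H=H(C)$ and $\rho=\rho^0$. Given a count vector $x$, let $r$ attain $\hat f_C(x)$. The unit vector $r^{1/2}$ is constant on the groups of $C$. Projecting $\rho^{1/2}$ onto such vectors gives

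$$
1-h^2(\rho,r)\le(1-H/\Lambda)^{1/2}.
$$

By (4), $B_C\le Tf_r/\hat f_{C^0}$, and $\hat f_{C^0}\ge f_\rho$. Identity (5) then shows that

$$
f_\rho B_C^{1/2}\le(Tf_\rho f_r)^{1/2}\le T^{1/2}(1-H/\Lambda)^{m/2}.
$$

If $C$ is a coarsening of $C^0$, the vector $s$ in (5) is constant on the groups of $C^0$, so $f_s\le\hat f_{C^0}$. In that case

$$
f_\rho B_C\le T(1-H/\Lambda)^mf_s^2/\hat f_{C^0}\le T(1-H/\Lambda)^m .
$$

Summing over the $T$ values of $x$ and using (6), we obtain

$$
E(B_C^{1/2})\le c(1+\Lambda)^6e^{-H/2},\qquad\text{and}\qquad E(B_C)\le c(1+\Lambda)^6e^{-H}\ \text{ for a coarsening}.\tag{23}
$$

It remains to bound $H$. Some group of $C$ contains two adjacent children from different true groups, so always $H\ge\Delta'/2\ge\Delta/2$. Put $\nu=e^{-\Delta/4}/t$. There are three cases.

(i) Let $k=0$. The first bound in (23) gives $E\{\min(1,B_C)\}\le c(1+\Lambda)^6e^{-\Delta/4}$.

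(ii) Let $C$ be a coarsening of $C^0$. We claim that $H\ge(k+1)\Delta/4$. For $k=1$ this has just been shown. If $C$ is flat, $k+1$ adjacent pairs lie in different true groups, so $H\ge(k+1)\Delta'/4$.

Otherwise $|C^0|=4$ and $|C|=2$. If $C$ consists of two pairs, then $H\ge\Delta'$. If it contains a triple, then

$$
H\ge(2\Delta'+\Delta'')/3\ge\max(\tfrac23\Delta',\Delta'')\ge\tfrac34\Delta .
$$

This proves the claim. The second bound in (23) now gives $E(t^{-k}B_C)\le c(1+\Lambda)^6e^{-\Delta/4}\nu^k$.

(iii) Let $k\ge1$, where $C$ is not a coarsening. Then $|C^0|=3$, $|C|=2$ and $C$ separates the tied pair. Either $C$ consists of two pairs, each meeting two true groups, or it contains a triple that meets all three. In both situations $H\ge\Delta'\geq\Delta$. The first bound in (23) gives

$$
E\{\min(1,t^{-1}B_C)\}\le c(1+\Lambda)^6t^{-1/2}e^{-\Delta/2}\le c(1+\Lambda)^6e^{-\Delta/4}\nu^{1/2}.
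$$

Since $\nu^j\le1+\nu^3$ for $0\le j\le3$ and $e^{-\Delta/4}\nu^3=t^{-3}e^{-\Delta}$, the lemma follows. ∎
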